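# Limits of Digit Stability for Iterative Methods on Free-Running Signed-Digit Datapaths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant number representation permits the leading digits of an iterative method's approximants to stabilize, but does not oblige them to. We ask how many digits the best possible arithmetic operators can guarantee to be stable. We work with exact, purely fractional, maximally redundant radix-$r$ arithmetic. Our datapaths are *free-running*: each element is computed from its own row's data, with access to either the iteration count or its own previous digits, but not both. Guarantees must hold in every dimension and from every initial vector, for all suitably scaled linear iterations with $\|\boldsymbol G\|_\infty<g$.

We prove that some digit can be guaranteed if and only if $g\le 1/(2r)$, the bound associated with Ercegovac's E-method. Below this threshold, a simple recurrence bounds the number of stable digits at every iteration. We attain that bound for all $g$ when $r\ge5$, and outside one short interval of $g$ when $r\le4$. Its growth rate is a devil's staircase in $g$, and falls at least one bit per iteration short of the convergence rate $\log_r(1/g)$.

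## 1 Introduction & Motivation

A stationary method solves $\boldsymbol{Ax}=\boldsymbol b$ through an iteration
$$\boldsymbol x^{(k+1)}=\boldsymbol G\boldsymbol x^{(k)}+\boldsymbol c. \tag{1}$$
If $\|\boldsymbol G\|_\infty<g<1$, every step gains at least $\log_r(1/g)$ radix-$r$ digits of accuracy. A solver that works from the most-significant digit (MSD) first would like to stop recomputing digits at the same rate.

Closeness of values, however, does not imply equality of digits. In radix 2, with $\bar1=-1$, the strings $0.01$ and $0.1\bar1$ both represent $1/4$. Which one appears is decided by the adders and multipliers, and their designer has great freedom. How much stability can be obtained by using that freedom optimally?

Earlier results give sufficient conditions. ARCHITECT [2] uses online delay to show that digits shared by two approximants persist for a limited time. The E-method [3] fixes one digit per step when $\|\boldsymbol G\|_\infty\le1/(2r)$. Li *et al.* [1] state that digits stabilize at the full convergence rate whenever $\|\boldsymbol G\|_\infty<1$, with a bound independent of the dimension. McInerney [4] treats general contractions and stresses that such arguments show only that a stable representation *exists*. He leaves open whether a computation preserves it. We know of no earlier bound on what arbitrary operators can achieve.

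The toy recurrence $x_j\leftarrow hx_{j-1}+c_j$ suggests an obstacle. Suppose that the settled digits of $x_{j-1}$ confine it to an interval of width $w$. Then $x_j$ is confined to an interval of width $hw$, whose position depends on $c_j$. Zero has only one usable representation, so all such intervals that straddle zero must be reported alike. Together they span $2hw$, and one bit has been lost.

This article makes that argument precise. Our contributions, for dimension-independent guarantees on the free-running datapaths defined in Section 3, are:

- A proof that $g=1/(2r)$ is the exact threshold in the fractional number format of [1]. Above it, no number of iterations guarantees even the first digit.
- A bound on the number of stable digits at each iteration below the threshold, and a proof that leading guard digits do not recover the lost bit.
- A datapath attaining the bound at all iterations simultaneously, except for one interval of $g$ in each of radices 2, 3, and 4.
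- A formula for the bound's growth rate: the largest $s$ such that $\sum_{i\ge1}g^ir^{\lceil is\rceil}\le1$.

## 2 Background

### 2.1 Signed Digits and Online Arithmetic

Avizienis's signed-digit systems [5] limit digit magnitudes to $r-1$, which leaves zero with just one finite representation. We use the largest such digit set, $\{-(r-1),\dots,r-1\}$, with $r\ge2$.

An operator has *online delay* $\delta$ if its first $n$ output digits depend only on the first $n+\delta$ digits of its inputs [6]. Our impossibility results allow any delay, even an unbounded one.

### 2.2 Related Techniques

Our construction emits digits once an enclosure of the result fits within one of several overlapping intervals. That principle underlies the E-method and is standard in exact real arithmetic [7]. The particular intervals and the matching impossibility proof are our contribution. That proof links indistinguishable executions, as do chain arguments in distributed computing [8].

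Staircase-shaped rotation numbers of piecewise affine maps, and their description by Hecke–Mahler series, are known; see Laurent and Nogueira [9]. Section 6.1 is a self-contained application of that method.

## 3 Preliminaries & Notation

A *word* $X$ is an infinite sequence of digits. Its value is $\langle X\rangle=\sum_{i\ge1}X_ir^{-i}$, and $\langle X\rangle_n$ is the value of its first $n$ digits. The words sharing those digits take exactly the values in the *prefix interval*
$$\big[\langle X\rangle_n-r^{-n},\ \langle X\rangle_n+r^{-n}\big].$$
The length of an interval $I$ is $|I|$.

For $0<g<1$, iteration (1) is *$g$-admissible* if $\|\boldsymbol G\|_\infty<g$ and $|c_i|+\sum_j|G_{ij}|<1$ for all $i$. The second condition excludes overflow and can be arranged by scaling $\boldsymbol b$.

**Definition 1 (Free-running datapath).** For each dimension $N$, a datapath has $N$ *lanes*, each containing a deterministic *cell*. The cell in lane $i$ receives fixed words for $c_i$ and for the nonzero entries in row $i$ of $\boldsymbol G$. It also receives the words of the previous approximant that those entries multiply. On admissible rows, it returns a word for the exact result, each digit of which is determined by finitely many input digits. Cells may depend on $i$, $N$, and $g$.

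The datapath is *plain* if its cells receive nothing else, *counting* if they also receive the iteration index, and *comparing* if they instead receive their own previous output words. All three kinds are *free-running*.

Cells built from exact online multipliers and adders, as in [1, Fig. 3] before digit elision is applied, form a plain datapath. A plain datapath is a special case of each of the other two kinds.

**Definition 2 (Guaranteed stability).** A datapath *guarantees $D$ digits at iteration $k$* if each element has the same $D$ MSDs in all approximants from $k$ onward. This must hold for every $N$, every $g$-admissible iteration, and all choices of words for $\boldsymbol G$, $\boldsymbol c$, and $\boldsymbol x^{(0)}$. We write $D_k(g)$ for the largest $D$ guaranteed by any free-running datapath.

Let $u(\ell)$ be the least integer power of $r$ that is at least $\ell$. For $g\le1/(2r)$, define
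$$\ell_0=1,\qquad u_k=u(\ell_k)=r^{-n_k},\qquad w_k=\ell_k+u_k,\qquad \ell_{k+1}=gw_k. \tag{2}$$
Then
$$u_k/r<\ell_k\le u_k,\qquad \ell_{k+1}\le2gu_k\le u_k/r, \tag{3}$$
so $n_k$ strictly increases and $w_k$ decreases. We will show that $n_k$ is, in most cases, the value of $D_k(g)$.

## 4 Limits of Digit Stability

The derivation has three steps.

1. **Lemmas 1 and 2:** For certain results, a cell has no choice of output word.
2. **Lemma 3:** These results link different executions, forcing a whole interval of values to share their guaranteed digits.
3. **Theorems 1 and 2:** Suitable choices of interval give the bounds.

**Definition 3 (Rigidity).** A word $X$ is *unsaturated* if $|\langle X\rangle-\langle X\rangle_n|<r^{-n}$ for all $n\ge0$. A number is *rigid* if it has exactly one unsaturated word.

Every $x\in(-1,1)$ has an unsaturated word: take the conventional expansion of $|x|$ and give each digit the sign of $x$.

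**Lemma 1 (Rigid values).** *The numbers $\pm(1-ir^{-n})$, for $n\ge1$ and $1\le i\le r$, are rigid. In particular, every multiple of $1/r$ in $(-1,1)$ is rigid, including zero.*

*Proof.* By symmetry, it suffices to consider an unsaturated word $X$ for $v=1-ir^{-n}$. For $m\ge n$, both $v$ and $\langle X\rangle_m$ are multiples of $r^{-m}$. They differ by less than $r^{-m}$, so they are equal. For $m<n$, we have $v\ge1-r^{-m}$, and hence
$$1-2r^{-m}<\langle X\rangle_m\le1-r^{-m}.$$
This forces $\langle X\rangle_m=1-r^{-m}$. All prefix values, and therefore all digits, are determined. ∎

**Lemma 2 (Unsaturated outputs).** *If the word supplied for $c_i$ is unsaturated, so is the output of cell $i$.*

*Proof.* Fix the other inputs. The first $n$ output digits are determined by some finite prefix of the word for $c_i$. Without altering that prefix or losing admissibility, we can move $c_i$ slightly in either direction. The output's $n$-digit prefix interval therefore contains values on both sides of the result. ∎

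**Lemma 3 (Linked executions).** *Let $0<h<g$, and let $(-1,1)\supseteq I_0\supseteq\dots\supseteq I_k$ be nonempty open intervals. Suppose that, for $1\le j\le k$,*

*(a) $|I_j|>h|I_{j-1}|$, and*

*(b) every open subinterval of $I_j$ of length $h|I_{j-1}|$ contains a rigid number.*

*If a free-running datapath guarantees $D$ digits at iteration $k$, even just for runs whose approximants have all their elements in $I_0$, then $|I_k|\le2r^{-D}$.*

*Proof.* Consider the Jacobi iteration of a bidiagonal system with $k+1$ unknowns:
$$x_0\leftarrow c_0,\qquad x_j\leftarrow hx_{j-1}+c_j\quad(1\le j\le k).$$
Let $\mathcal C_0=I_0$. For $j\ge1$, let $\mathcal C_j$ be the set of $c$ for which the closure of $U_j(c)=hI_{j-1}+c$ lies in $I_j$. By (a), $\mathcal C_j$ is a nonempty open interval, and the sets $U_j(c)$ with $c\in\mathcal C_j$ cover $I_j$.

If $I_{j-1}=(\alpha,\beta)$, nesting gives $(1-h)\alpha<c<(1-h)\beta$ for all $c\in\mathcal C_j$. Any choice of constants $c_j\in\mathcal C_j$ is therefore admissible. Fix a word for $h$ and an unsaturated word for each possible constant.

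A *configuration* $z$ consists of constants $c_j\in\mathcal C_j$ and, in each lane $j$, a word with value in $I_j$. Let $T$ update all lanes once. For a counting datapath, define $T$ with the index supplied to lane $j$ held at $j+1$. In every case, $T$ maps configurations to configurations.

Let $v_j(z)$ be element $j$ of the exact solution. By Lemma 2, lane $j$ of $T^mz$ holds an unsaturated word for $v_j(z)$ whenever $m>k$. Define the *signature* $\chi(z)$ to be the $D$ MSDs in lane $k$ of $T^{k+1}z$. We first show that
$$\chi(Tz)=\chi(z),\qquad \chi(z)\text{ does not depend on }c_0. \tag{4}$$

For a comparing datapath, the configurations $T^mz$ form an actual run. The guarantee makes the $D$ MSDs of lane $k$ the same for all $m\ge k$. Since $c_0$ does not reach lane $k$ until iteration $k+1$, both assertions follow.

For a counting datapath, lane $k$ of $T^{k+1}z$ depends only on the constants, which gives the first assertion. It is also the word in lane $k$ of approximant $k+1$ of the actual run. Its $D$ MSDs equal those of approximant $k$, which do not depend on $c_0$. This proves (4).

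We now prove the following by induction on $j$.

> $P(j)$: For every configuration $z$ and every $y\in I_j$, there is a configuration $z'$ with $v_j(z')=y$ that has the same signature and the same constants $c_{j+1},\dots,c_k$ as $z$.

$P(0)$ follows from (4). Assume $P(j-1)$ and fix $z$. Call a configuration *matching* if it has the same signature and the same $c_{j+1},\dots,c_k$ as $z$. Let $E\subseteq\mathcal C_j$ be the set of values of $c_j$ in matching configurations. It is nonempty.

Suppose that $c\in E$, that $c'\in\mathcal C_j$, and that $U_j(c)\cap U_j(c')$ contains a rigid number $\rho$. By $P(j-1)$, there is a matching configuration $z_1$ with $c_j=c$ and $v_j(z_1)=\rho$. Applied to any configuration with $c_j=c'$, it also gives a configuration $z_2$, not necessarily matching, with $c_j=c'$ and $v_j(z_2)=\rho$.

Replace $z_1$ and $z_2$ by their images under $T^{k+1}$. By (4), $z_1$ is still matching. In both configurations, lane $j$ now holds the unique unsaturated word for $\rho$, and continues to do so under $T$.

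Form $z_3$ from lanes $0,\dots,j$ of $z_2$ and the remaining lanes of $z_1$, together with their constants. Its lanes $0,\dots,j$ evolve as in $z_2$. Consequently, its lanes $j,\dots,k$ hold the same words as those of $z_1$ at every step. Thus $z_3$ is matching, and $c'\in E$.

By (b), each $U_j(c)$ contains a rigid number, which also lies in $U_j(c')$ for all $c'$ near $c$. Both $E$ and $\mathcal C_j\setminus E$ are therefore open. Since $\mathcal C_j$ is an interval, $E=\mathcal C_j$. Given $y\in I_j$, choose a matching configuration with $y\in U_j(c_j)$ and apply $P(j-1)$ once more. This proves $P(j)$.

By $P(k)$, every value in $I_k$ has a word beginning with the same $D$ digits. Hence $I_k$ lies in one prefix interval of length $2r^{-D}$. ∎

We first apply this lemma using the rigid values of Lemma 1.

**Theorem 1 (Bound on stable digits).** *If $g>1/(2r)$, then $D_k(g)=0$ for all $k$. If $g\le1/(2r)$, then $D_k(g)\le n_k$ for all $k$.*

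*Proof.* In the first case, take $1/(2r)<h<g$ and $I_j=(-1,1)$ for all $j$. Condition (a) is immediate. Every open subinterval of length $2h>1/r$ contains a multiple of $1/r$, giving (b). Lemma 3 yields $2\le2r^{-D}$, so $D=0$.

In the second case, note that $u$ is nondecreasing and left-continuous. By induction, so are $\ell_k$ and $u_k$ as functions of $g$. We can therefore choose $g'\in(g/2,g)$ that gives the same $n_k$ as $g$. For the rest of this proof, evaluate (2) at $g'$. Take $g'<h<g$ and
$$I_j=(1-w_j,\,1).$$
Since $h|I_{j-1}|=(h/g')\ell_j$, we have
$$\ell_j<h|I_{j-1}|<2\ell_j\le|I_j|,$$
which gives (a). The rigid numbers $1-iu_j/r$, for $1\le i\le r$, cut $I_j$ into one piece of length $\ell_j$ and $r$ pieces of length $u_j/r<\ell_j$. This gives (b). Lemma 3 now yields
$$r^{-n_k}<w_k\le2r^{-D}\le r^{1-D},$$
so $D\le n_k$. ∎

That proof uses values near the end of the representable range, which a designer could avoid by adding leading guard digits. The rigidity of zero alone still costs one bit per iteration.

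**Theorem 2 (Bound with guard digits).** *Let $0<\varepsilon\le1$. If a free-running datapath guarantees $D$ digits at iteration $k$ for runs whose approximants have all their elements in $(-\varepsilon,\varepsilon)$, then*
$$D\le\log_r\frac1\varepsilon+k\max\Big\{0,\ \log_r\frac1{2g}\Big\}.$$

*Proof.* Take $0<h<g$ and $h<\lambda<\min\{1,2h\}$, and let $I_j=(-\lambda^j\varepsilon,\lambda^j\varepsilon)$. Condition (a) holds because $\lambda>h$. A subinterval as in (b) is more than half as long as $I_j$, so it contains zero. Lemma 3 gives $\lambda^k\varepsilon\le r^{-D}$. Let $h\to g$ and $\lambda\to\min\{1,2g\}$. ∎

The term $\log_r(1/\varepsilon)$ counts the guard digits themselves. For $g\ge1/2$, nothing beyond them can be guaranteed.

The systems used so far grow with $k$. In a fixed dimension, part of the loss persists however long a plain datapath runs.

**Corollary 1 (Fixed dimension).** *Let $k>m\ge1$. If a plain datapath guarantees $D$ digits at iteration $k$ in dimension $N=m+2$, then*
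$$D\le(k+1-m)\log_r\frac1g+m\max\Big\{0,\ \log_r\frac1{2g}\Big\}.$$

*Proof.* Use the chain of Lemma 3 with lanes $0,\dots,m$, but drive lane 0 by the loop $x_0\leftarrow hx_{-1}$, $x_{-1}\leftarrow hx_0$, with all-zero words as its constants. Put $\varepsilon=h^{k+1-m}$. Given $c_0\in(-\varepsilon,\varepsilon)$, initialize the loop with the values $0$ and $c_0/\varepsilon$, ordered so that lane 0 has value zero at iteration $k-m$.

At that iteration, lane 0 holds the all-zero word, by Lemmas 1 and 2. At the next, it holds an unsaturated word $Y(c_0)$ for $c_0$. These two words determine lane $m$ at iterations $k$ and $k+1$, respectively. The guarantee therefore gives (4) for the chain whose first cell is $c_0\mapsto Y(c_0)$. The rest of the proof of Lemma 3 applies, with $m$ in place of $k$ and the intervals used for Theorem 2. ∎

## 5 An Optimal Datapath

To attain Theorem 1, a word must tell the next cell more than its prefix interval does. After $n_k$ digits, it must convey an interval of length at most $w_k$, which can be shorter than $2u_k$. We arrange this through the choice among equivalent representations.

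**Lemma 4 (Selection intervals).** *Let $q=r^p$ for an integer $p\ge1$, and let $0<t\le1$. Suppose that $t=1$, or $p\ge2$, or $t<1/3$. Then there is a finite list of pairs, each a $p$-digit string and a closed interval, such that:*

1. *An interval paired with a string of integer value $j$ lies in $[j-1,j+1]$ and has length at most $1+t$.*
2. *Intervals paired with the same string are disjoint.*
3. *Every closed subinterval of $[-q,q]$ of length at most $t$ lies in a listed interval.*

*Proof.* Choose one string for each integer $j$ with $|j|<q$. Pair it with $[j-1,j+t]$ if $j\le0$, and with $[j-t,j+1]$ if $j\ge1$.

Consider $[x,y]\subseteq[-q,q]$ with $y-x\le t$. If $x\le0$, then $x\in[j-1,j]$ for some listed $j\le0$, whose interval contains $[x,y]$. If $y\ge1$, then $y\in[j,j+1]$ for some listed $j\ge1$, whose interval contains $[x,y]$. Only subintervals of $(0,1)$ remain, and we use the first of the following cases that applies.

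If $t=1$, they are already covered. If $p\ge2$, the integer 1 has the two strings $0\cdots001$ and $0\cdots01\overline{(r-1)}$. Pair an unused one with $[0,1]$. If $t<1/3$, additionally pair the string for 0 with $[1/3,1]$, and the string for 1 with $[0,2/3]$. These two intervals overlap by $1/3>t$, and each is at distance $1/3-t$ from the other interval of its string. ∎

Suppose that Lemma 4 applies for every $k\ge1$ with $p=n_k-n_{k-1}$ and $t=\ell_k/u_k$. For an $n_{k-1}$-digit prefix $P$ of value $v$ and a listed pair $(\sigma,W)$, call $v+u_kW$ a *level-$k$ window* of the extended prefix $P\sigma$. The empty prefix has the single level-0 window $[-1,1]$.

A level-$k$ window has length at most $w_k$ and lies in the prefix interval of its prefix. Windows of the same prefix are disjoint.

Our cell computes $y=c+\sum_{i=1}^da_ix_i$ from words $C$, $A_i$, and $X_i$. It works in stages $k=1,2,\dots$, all of which are executed in every iteration. Stage $k$ extends the output from $n_{k-1}$ to $n_k$ digits as follows.

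1. Take the least $m\ge n_{k-1}$ for which $\eta=r^{-m}$ satisfies
$$\Big(\sum_i|\langle A_i\rangle_m|\Big)(w_{k-1}+4\eta)+2(d+1)\eta\le\ell_k, \tag{5}$$
and $2\eta$ is less than the distance between any two level-$(k-1)$ windows of one prefix. Such an $m$ exists because $\sum_i|a_i|<g$ and $\ell_k=gw_{k-1}$.

2. For each $i$, consider the windows of the first $n_{k-1}$ digits of $X_i$. At most one meets the $m$-digit prefix interval of $X_i$. Call it $V_i$, or set $V_i=\{\langle X_i\rangle_m\}$ if there is none. In either case, $x_i\in V_i+[-2\eta,2\eta]$.

3. Form the interval
$$J=\langle C\rangle_m+\sum_i\langle A_i\rangle_m\big(V_i+[-2\eta,2\eta]\big)+(d+1)[-\eta,\eta].$$
It contains $y$, and $|J|\le\ell_k$ by (5).

4. Intersect $J$ with the prefix interval of the output so far. Select the first listed pair whose window contains the intersection, and emit its string.

By induction, the intersection in Step 4 contains $y$, and Lemma 4 supplies a pair. Thus $y$ lies in every selected window, and the output has value exactly $y$ for all operand words. Each stage reads finitely many digits, so these cells form a plain datapath.

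Define the exceptional sets
$$\mathcal E_2=\big(\tfrac18,\tfrac16\big),\qquad\mathcal E_3=\big(\tfrac1{18},\tfrac1{12}\big),\qquad\mathcal E_4=\big[\tfrac1{24},\tfrac1{20}\big),\qquad\mathcal E_r=\varnothing\quad(r\ge5).$$

**Theorem 3 (Attainment).** *Let $g\le1/(2r)$. Then $k\le D_k(g)\le n_k$ for all $k$. If $g\notin\mathcal E_r$, then*
$$D_k(g)=n_k\quad\text{for all }k,$$
*and one plain datapath attains all of these values.*

*Proof.* Suppose first that Lemma 4 applies at every level. We claim that each lane makes the same selections in stages $1,\dots,k$ in all approximants $k'\ge k$. This is vacuous for $k=0$.

Assume the claim for $k-1$. The selection in stage $k$ depends only on the fixed words $C$ and $A_i$, the cell's earlier selections, and the sets $V_i$. If $k=1$, every $V_i$ is $[-1,1]$. If $k\ge2$, operand $X_i$ was produced by a cell in iteration $k'-1\ge k-1$. The window selected in that cell's stage $k-1$ contains $x_i$, so it is the window recovered in Step 2. By the induction hypothesis, neither it nor the earlier selections depend on $k'$. The claim follows, and $n_k$ digits are guaranteed at iteration $k$.

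By (3), Lemma 4 applies at every level in each of these cases:

- If $g\le1/(2r^2)$, every level has $p\ge2$.
- If $g<1/(6r)$, every level with $p=1$ has $t\le2gr<1/3$.
- If $g=1/(2r)$, then $\ell_k=u_k=r^{-k}$, so $t=1$.

The datapath for $g=1/(2r)$ also serves all smaller $g$, giving $D_k(g)\ge k$.

If $g\ge1/(r(r+1))$, then (2) and (3) give $\ell_{k+1}>g(1+1/r)u_k\ge u_k/r^2$. Hence $n_k=k$, and that same datapath is optimal. This range and the three cases above cover all $g\notin\mathcal E_r$. Theorem 1 supplies the upper bound. ∎

These cells have finite online delay on inputs with $\|\boldsymbol G\|_\infty\le g_0<g$ and a bounded number $d$ of nonzeros per row. Indeed, if $\eta=\xi u_{k-1}$, the left side of (5) is at most
$$\big[(g_0+d\xi)(1+4\xi)+2(d+1)\xi\big]w_{k-1}.$$
Windows of one prefix, when there are several, are at least $(1/3-2gr)u_{k-1}$ apart. A sufficiently small $\xi$ therefore satisfies Step 1 at every stage, and $m-n_{k-1}$ is bounded.

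## 6 Evaluation

### 6.1 Theoretical Analysis

We now determine how quickly $n_k$ grows. For $s\ge1$, let
$$H(g,s)=\sum_{i\ge1}g^ir^{\lceil is\rceil}.$$

**Theorem 4 (Growth rate).** *For $0<g\le1/(2r)$,*
$$\lim_{k\to\infty}\frac{n_k}{k}=R(g):=\max\{s\ge1:H(g,s)\le1\}.$$
*The function $R$ is a devil's staircase: it is continuous and nonincreasing, and takes each rational value $s\ge1$ on an interval of positive length. Moreover, $R(g)\le\log_r\frac1{2g}$, with equality exactly when the right side is an integer.*

*Proof.* The maximum exists because $H(g,1)\le1$ and $H(g,\cdot)$ is nondecreasing, left-continuous, and unbounded.

Let $\varphi(\ell)=g(\ell+u(\ell))$, so that $\ell_{k+1}=\varphi(\ell_k)$. This map is increasing and satisfies $\varphi(r\ell)=r\varphi(\ell)$. When $H=H(g,s)$ is finite, put
$$L_k=\sum_{i\ge1}g^ir^{-\lfloor(k-i)s\rfloor},\qquad\text{so that}\qquad L_{k+1}=g\big(L_k+r^{-\lfloor ks\rfloor}\big).$$
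Since $\lceil is\rceil-1\le\lfloor ks\rfloor-\lfloor(k-i)s\rfloor\le\lceil is\rceil$,
$$Hr^{-\lfloor ks\rfloor-1}\le L_k\le Hr^{-\lfloor ks\rfloor}.$$

If $H\le1$, then $u(L_k)\le r^{-\lfloor ks\rfloor}$, so $\varphi(L_k)\le L_{k+1}$. Choose an integer $e$ with $r^eL_0\ge1$. Induction gives $\ell_k\le r^eL_k$, and thus $n_k\ge\lfloor ks\rfloor-e$.

If $1<H<\infty$, then $u(L_k)\ge r^{-\lfloor ks\rfloor}$, so $\varphi(L_k)\ge L_{k+1}$. Choose an integer $e$ with $r^{-e}L_0\le1$. Induction gives $\ell_k\ge r^{-e}L_k$, and thus $n_k\le\lfloor ks\rfloor+e$.

If $H=\infty$, then $gr^s\ge1$. Hence $\ell_k\ge g^k\ge r^{-ks}$, and $n_k\le ks$. Together, the three cases establish the limit.

For each $s\ge1$, there is a unique $g_s\le1/(2r)$ with $H(g_s,s)=1$. Increasing $s$ strictly increases some term of the series, so $R(g_s)=s$. Thus $R$ is nonincreasing and maps onto $[1,\infty)$, which makes it continuous.

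For $s'>s$, we have $H(g,s')\ge\sum_{i\ge1}g^ir^{\lfloor is\rfloor+1}$. If $s$ is rational, this last sum exceeds 1 at $g=g_s$, and hence also for slightly smaller $g$. On that interval, $R(g)=s$.

Finally, at $s=\log_r\frac1{2g}$ we have $H(g,s)\ge\sum_{i\ge1}2^{-i}=1$, with equality exactly when $s$ is an integer. This gives the last assertion. ∎

For example, summing the two series for $r=2$ and $s=5/2$ shows that $R(g)=5/2$ whenever
$$\frac{\sqrt7-1}{24}\le g\le\frac{\sqrt5-1}{16}.$$
At $g=0.075$, the optimal numbers of stable digits after the first four iterations are 2, 5, 7, and 10.

### 6.2 Comparison with Prior Work

Table 1 compares the convergence rate, which is the stability rate stated in [1], with the optimum given by Theorems 1, 3, and 4.

**Table 1.** Digits gained per iteration in radix 2.

| $g$ | $1/2$ | $0.3$ | $1/4$ | $1/6$ | $1/8$ | $1/12$ | $0.075$ | $1/16$ |
|---|---|---|---|---|---|---|---|---|
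| Convergence, $\log_2(1/g)$ | 1 | 1.74 | 2 | 2.58 | 3 | 3.58 | 3.74 | 4 |
| Best free-running guarantee | 0 | 0 | 1 | 1 | 2 | 2 | 2.5 | 3 |

With $D=0$ and $\hat k=1$, Theorem 1 of [1] gives $k\log_r(1/g)-O(1)$ stable digits in every dimension. By our Theorem 2, this cannot describe the digits generated by any free-running datapath, for any $g$. The argument in [1, Lemma 3] perturbs one digit at a time, whereas changes to several signed digits can cancel. It is best read as an existence argument, as in [4].

The prototype in [1] is outside our model, since it reuses stored digits under the control of an iteration counter. With both resources, the full rate is attainable by the standard conversion of a Cauchy sequence to signed digits [10]. All approximants after the $k$th lie within $2g^k$ of it, so a cell can enclose its element's future values in an interval of length $5g^k$. Lemma 4 with $t=1$ then lets it extend the digits it has already fixed to a total of $\lfloor\log_r(1/(5g^k))\rfloor$, once this is positive.

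Freezing digits on a schedule thus does more than skip repeated work: it creates stability that no free-running operators can guarantee. Li *et al.* obtain one digit per iteration at norm $1/r$, against the E-method's $1/(2r)$. That factor of two is exactly what a free-running datapath must give up.

## 7 Conclusion & Future Work

For free-running datapaths in the maximally redundant fractional format, dimension-independent digit stability is possible precisely when $g\le1/(2r)$. Outside the sets $\mathcal E_r$, recurrence (2) gives the optimal number of stable digits at every iteration. The limitation comes from numbers with only one usable representation, so it cannot be removed by longer online delays or more elaborate operators.

We have not determined $D_k(g)$ for $g\in\mathcal E_r$ in radices 2, 3, and 4, where we prove only $k\le D_k(g)\le n_k$. With guard digits, the threshold lies between $1/(2r)$ and $1/2$, and its exact value remains open. It would also be useful to know whether Corollary 1 is close to optimal in fixed dimension.
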